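# SGD versus Ridge Regression without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-wise comparisons of implicit and explicit regularization in least squares have relied on special designs, chiefly those with independent coordinates. We give a comparison for every design with a finite second moment. It concerns constant-stepsize, tail-averaged stochastic gradient descent (SGD) with random reshuffling. It is governed by one quantity, the squared norm $\Gamma$ of the ridge map from empirical to population $L^2$. We show:

1. Run on the *same* sample, SGD has excess risk $O(1+\Gamma)$ times that of ridge regression, at every noise level and even if the regression function is nonlinear. Above an explicit regularization level, $\Gamma=O(1)$ with high probability for general kernels and for heavy-tailed designs with dependent coordinates.
2. The factor $\Gamma$ is necessary. On a well-specified sub-Gaussian problem, ridge regression has excess risk $O(n^{-1/2})$, while SGD, gradient descent and principal component regression have excess risk $\Omega(1)$ however they are tuned. At bounded signal-to-noise ratio, this gap of $\sqrt n$ is the largest possible.

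## 1 Introduction

Overparameterized models trained by SGD often generalize without an explicit penalty. Least squares is the basic setting in which this *implicit regularization* can be measured against $\ell_2$ regularization, one problem at a time.

Zou et al. [1] made such a comparison for one-hot and Gaussian data. In the Gaussian case, one-pass SGD matches ridge regression if it receives about $(1+R^2)\kappa$ times more samples. Here $R^2$ is the signal-to-noise ratio and $\kappa$ measures how fast the spectrum decays. Wu et al. [2] then showed that gradient descent (GD) matches ridge regression with no extra samples. They assume a well-specified model, a bounded $R^2$ and independent sub-Gaussian coordinates.

Both works bound each risk in terms of the population spectrum and then compare the two formulas. Such formulas are unavailable for general designs, and kernel features do not have independent coordinates. The general case is left open in [2]; see also [3, Remark 8]. This paper therefore asks:

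> *On an arbitrary data distribution, is SGD ever substantially worse than ridge regression, and if so, when and by how much?*

**Our Contributions.** We answer this with upper and lower bounds that match up to constants.

- For every distribution and every ridge parameter $\lambda$, multi-epoch SGD on the same sample is within a factor $O(1+\Gamma)$ of ridge regression (Theorem 5.1). With a ramp lasting a quarter of an epoch, it needs $O(1+\max_i\|x_i\|^2/\lambda)$ epochs. Unmodified SGD obeys the same bound with more epochs.
- Above an explicit value of $\lambda$, the factor is constant under either a small-ball condition or a leverage condition (Theorem 5.2). For small-ball designs with power-law spectra, and for all designs with independent sub-Gaussian coordinates, it is constant throughout the generalizable regime (Corollary 5.3). The constant involves neither $R^2$ nor $\kappa$.
- Unconditional dominance is false, even for bounded sub-Gaussian features (Theorem 5.4). The same examples show that the dependence on $\Gamma$ is sharp.

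The proof computes neither risk. Its main step shows that, on every dataset, reshuffled SGD equals ridge regression applied to perturbed labels. The perturbation is no larger than a constant times the ridge training residual.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $\|w\|_H^2=\langle w,Hw\rangle$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

## 2 Related Work

For fixed design, Dhillon et al. [4] showed that principal component regression (PCR) is instance-wise competitive with ridge regression. Ali et al. [3] did the same for gradient flow, and their out-of-sample comparison averages over an isotropic prior.

**Risk Bounds for Ridge Regression.** Matching bounds for independent coordinates are given in [8, 9], and they underlie [1, 2]. Upper bounds under weaker assumptions appear in [10, 11]. A comparison also needs a lower bound. Ours is the folklore fact that regularized empirical risk minimization has expected training error at most its expected test error.

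**Risk Bounds for SGD.** Sharp one-pass bounds appear in [12]. For multiple passes with replacement, [13, 14] obtain minimax rates over source and capacity classes, and [15] gives instance-dependent bounds. Cyclic passes with a per-example stepsize of order $1/n$ are studied in [16]. We treat random reshuffling with stepsizes up to $1/(2\max_i\|x_i\|^2)$. We use two known ideas: the energy inequality for the LMS filter [17], and the swap coupling for sampling without replacement [18, 19].

**Implicit versus Explicit Regularization.** Besides [1, 2], the closest work is that of Kim et al. [5]. They show through tight risk bounds that PCR dominates monotone spectral filters at bounded signal-to-noise ratio. Cheng [6] derives deterministic equivalents for analytic filters. Paik et al. [7] derive parallel upper bounds for iterative and penalized estimators. Theorem 5.4 shows that the design assumptions of [2, 5] cannot be relaxed to sub-Gaussianity alone.

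## 3 Problem Setup and Preliminaries

Let $x$ lie in a separable Hilbert space, and let $y=f(x)+\xi$.

**Assumption 3.1 (Second moments).** We have $\mathbb E\|x\|^2<\infty$, $\mathbb E f(x)^2<\infty$, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]=\sigma^2\ge0$.

Let $H=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Without loss of generality $H$ is injective. The excess risk is
$$\mathcal E(w)=\mathbb E_x(\langle w,x\rangle-f(x))^2 .$$
The problem is *well-specified* if $f(x)=\langle w^*,x\rangle$. We assume this only where stated.

Given $n\ge4$ i.i.d. examples, let $X$ have rows $x_i^\top$, and put
$$K=XX^\top,\quad S=X^\top X,\quad B=\max_i\|x_i\|^2,\quad \mathbf y=(y_i)_i,\quad \mathbf f=(f(x_i))_i .$$

**Ridge Regression.** For $\lambda>0$, the estimator is $W\mathbf y$, where $W=X^\top(K+\lambda)^{-1}$. Define
$$\mathsf R(\lambda)=\mathbb E\,\mathcal E(W\mathbf y),\qquad V(\lambda)=\mathbb E\|H^{1/2}W\|_F^2,\qquad \Gamma=n\|H^{1/2}W\|^2 .$$
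The variance part of $\mathsf R(\lambda)$ is $\sigma^2V(\lambda)$. The quantity $\Gamma$ depends only on the design. It is the largest factor by which ridge regression can amplify the mean square of a label vector. Boundedness of $\Gamma$ is an analogue of the first condition in Stone's theorem [23].

**Reshuffled SGD with Tail-Averaging.** SGD runs for $T$ epochs, where $T$ is one or even, with stepsize $\gamma\le1/(2B)$. Each epoch visits the sample in a fresh uniformly random order. With $N=nT$ and $w_0=0$,
$$w_{t+1}=w_t+\gamma\big(\theta_ty_{i_t}-\langle x_{i_t},w_t\rangle\big)x_{i_t},\qquad 0\le t<N .$$
The output is the average of $w_t$ over $\mathcal T=\{\lfloor N/2\rfloor,\dots,N-1\}$. We treat two variants.

- *Plain SGD* has $\theta_t=1$. For $T=1$ this is the algorithm of [1].
- *Ramped SGD* has $\theta_t=\min\{1,t/m\}$, where $m=\lfloor n/4\rfloor$. After rescaling the iterate, the ramp is a Halpern-type anchoring [24]. It ends within the first epoch and does not depend on $\lambda$.

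**Full-Batch Methods.** GD takes $t$ steps $w\leftarrow w+\eta X^\top(\mathbf y-Xw)$ from zero, with $\eta\le1/\|K\|$. PCR performs least squares on the eigenvectors of $S$ whose eigenvalues are at least a positive threshold.

**Definition 3.2 (Matched hyperparameters).** SGD is *matched to* $\lambda$ if $\gamma T=1/\lambda$. For plain SGD we also require $T^2\,\mathsf R(\lambda)\ge\mathbb Ef(x)^2$. GD is matched if $\eta t=1/\lambda$, and PCR is matched if its threshold is $\lambda$. Hyperparameters may depend on $X$.

**Generalizable Regime.** In the spirit of [1], we call $\lambda$ *$c_0$-generalizable* if $V(\lambda)\le c_0$. When $\sigma>0$, this holds whenever $\mathsf R(\lambda)\le c_0\sigma^2$.

## 4 Warm-Up: Full-Batch Methods

We start with GD and PCR, where the argument is short and the constants are explicit.

**Theorem 4.1 (Instance-wise comparison, full batch).** *Under Assumption 3.1, let $\hat w$ be GD or PCR matched to $\lambda$. Then for every $g\ge0$,*
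$$\mathbb E\big[\mathcal E(\hat w)\mathbf 1\{\Gamma\le g\}\big]\le(4+8g)\,\mathsf R(\lambda).$$

These methods are functions of $K$, so they commute with the ridge filter. An epoch of SGD does not. It is a product of $n$ dependent, noncommuting matrices, and at our stepsizes it is far from a gradient step. Nevertheless, the same comparison holds.

## 5 General Least Squares Problems

**Theorem 5.1 (Instance-wise comparison, arbitrary data).** *Under Assumption 3.1, let $\hat w$ be plain SGD, ramped SGD, GD or PCR, matched to any $\lambda>0$.*

*(a) For every $g\ge0$,*
$$\mathbb E\big[\mathcal E(\hat w)\mathbf 1\{\Gamma\le g\}\big]\lesssim(1+g)\,\mathsf R(\lambda).$$

*(b) If $\sigma>0$, then*
$$\Big(\mathbb E\sqrt{\mathcal E(\hat w)}\Big)^2\lesssim\Big(1+\frac{n\mathsf R(\lambda)}{\sigma^2}\Big)\mathsf R(\lambda).$$

*(c) If $\sigma>0$ and the problem is well-specified, then*
$$\mathbb E\,\mathcal E(\hat w)\lesssim\Big(1+\frac{\lambda\|w^*\|^2}{\sigma^2}\Big)\mathsf R(\lambda).$$

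Ramped SGD can be matched with $T\lesssim1+B/\lambda$. If $B\lesssim\operatorname{tr}H$ and $\lambda\gtrsim n\lambda_n$, this is $O(1+\kappa)$ for the quantity $\kappa=\operatorname{tr}(H)/(n\lambda_n)$ of [1]. Thus the $\kappa$-fold inflation of the sample becomes $\kappa$ passes over the same sample.

Each method can also approach the zero predictor, whose excess risk is $\mathbb Ef^2$. By (b), the tuned method therefore loses at most a factor $O\big(1+\sqrt{n\,\mathbb Ef^2/\sigma^2}\big)$ on any distribution, in the sense of (b).

The next theorem bounds $\Gamma$ without any independence assumption.

**Theorem 5.2 (Instance-wise comparison, heavy-tailed and kernel data).** *Define $(A,\nu,\delta)$ through either of the following conditions.*

- *(Small ball) For some $a\in(0,1)$ and all $u$, $\mathbb P(|\langle x,u\rangle|\ge a\|u\|_H)\ge a$. Put*
$$A=16a^{-4},\qquad \nu=64A\sum_{i>a^4n/1024}\lambda_i,\qquad\delta=e^{-a^2n/32}.$$
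- *(Leverage) For some $\nu>0$ and $\delta\in(0,1)$, almost surely $x^\top(nH+\nu)^{-1}x\le1/(10\log(8n/\delta))$. Put $A=2$.*

*Then there is an event $\Omega$ of probability at least $1-\delta$ on which, for every $\lambda>0$,*
$$\Gamma\le A+\frac{\nu}{\lambda+\lambda_{\min}(K)} .$$
*Consequently, every method in Theorem 5.1 satisfies*
$$\mathbb E[\mathcal E(\hat w)\mathbf 1_\Omega]\lesssim(A+\nu/\lambda)\,\mathsf R(\lambda).$$
*If the problem is well-specified and $\sigma>0$, then for every $\lambda>0$,*
$$\mathbb E\,\mathcal E(\hat w)\lesssim\big(A+\sqrt\nu\,\|w^*\|/\sigma\big)\mathsf R(\lambda)+\delta\lambda_1\|w^*\|^2 .$$

The small-ball condition follows from bounded kurtosis of linear forms, but itself requires no moment beyond the second.

The leverage condition holds for every kernel bounded by $1$, with $\nu=10\log(8n/\delta)$. If the eigenfunctions are uniformly bounded and $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, it holds with $\nu$ of order $n^{1-\alpha}\log^\alpha(n/\delta)$. In each case SGD matches ridge regression for all $\lambda\ge\nu$, all $f$ and all $\sigma\ge0$.

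For two large classes of designs, the comparison covers the whole generalizable regime.

**Corollary 5.3.** *Assume one of the following.*

1. *The small-ball condition holds, and $\sum_{i>k}\lambda_i\le\beta k\lambda_k$ for all $k\ge1$. This covers $\lambda_i\asymp i^{-\alpha}$ for every $\alpha>1$.*
2. *In the eigenbasis of $H$, the coordinates of $H^{-1/2}x$ are independent, centered and uniformly sub-Gaussian.*

*There are $c_0,C>0$, depending only on $(a,\beta)$ or on the sub-Gaussian constant, with the following property. For $n\ge C$ and every $c_0$-generalizable $\lambda$, there is an event $\Omega$ of probability at least $1-Ce^{-n/C}$ such that every method in Theorem 5.1 satisfies*
$$\mathbb E[\mathcal E(\hat w)\mathbf 1_\Omega]\le C\,\mathsf R(\lambda).$$

Case 2 extends the comparison of [2] from GD to SGD. Within the generalizable regime, it also removes the assumptions of symmetry, well-specification and bounded signal-to-noise ratio.

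One might expect such a bound for all sub-Gaussian designs. The next theorem rules this out.

**Theorem 5.4 (Worst-case comparison).** *Let $n$ be large enough, $1\le G\le\sqrt n$ and $\sigma>0$. There is a finite-dimensional well-specified problem with Gaussian noise and bounded features, satisfying*
$$\|\langle x,u\rangle\|_{\psi_2}\lesssim\|u\|_H\ \text{ for all }u,\qquad\|w^*\|_H^2\lesssim\sigma^2,$$
*and a value of $\lambda$ for which*
$$\mathsf R(\lambda)\lesssim\sigma^2G/n,\qquad \operatorname{tr}(H)/\lambda\asymp\lambda\|w^*\|^2/\sigma^2\asymp G .$$
*With probability at least $0.9$ over $X$, each of the four methods, with every choice of its hyperparameters, has*
$$\mathbb E\big[\sqrt{\mathcal E(\hat w)}\,\big|\,X\big]^2\gtrsim\sigma^2G^2/n .$$

On this problem the methods lose a factor of order $G$. Each of $\Gamma$, $\nu/\lambda$, $n\mathsf R(\lambda)/\sigma^2$, $\lambda\|w^*\|^2/\sigma^2$ and $\sqrt\nu\|w^*\|/\sigma$ is $O(G)$, where $\nu$ is the small-ball value. So none of these factors can be improved in order. The choice $G=\sqrt n$ gives the separation in the abstract.

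## 6 An Overview of the Proof

The following lemma is the technical core. It holds for every fixed $X$, and its expectations are over the permutations only.

**Lemma 6.1 (SGD is ridge regression on perturbed labels).** *Suppose $\gamma T=1/\lambda$. There is a random matrix $\Psi$, not depending on the labels, such that SGD on any label vector $v\in\mathbb R^n$ outputs $W\Psi v$. Moreover,*
$$\mathbb E[\Psi\Psi^\top]\preceq C\,I,\qquad \mathbb E\|(\Psi-I)v\|^2\le C\Delta^2, \tag{1}$$
*where $C$ is an absolute constant, $\rho=\lambda(K+\lambda)^{-1}v$ is the ridge training residual, and*
$$\Delta^2=\|\rho\|^2\ \text{(ramped)},\qquad\Delta^2=\|\rho\|^2+\gamma\|X^\top\rho\|^2\ \text{(plain)}.$$

**Proof Sketch of Theorem 5.1.** The first bound in (1) shows that SGD has at most $C$ times the variance of ridge regression on every design. The second shows that the two noiseless outputs are within $C\Gamma\Delta^2/n$ in squared test norm. The ridge training error $\|\rho\|^2/n$ is on average at most the ridge test error.

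**Proof Sketch of Lemma 6.1.** Swapping two positions in an epoch bounds the residual on the whole sample by the online residuals. These in turn obey an energy inequality. Applying this estimate to the time-reversed process gives the variance bound. For the bias, the energy estimate alone loses a factor $T$. We recover it because the mean epoch operator is self-adjoint and the fluctuations around it form a martingale.

**Proof Sketch of Theorem 5.4.** Half of the examples carry a long, nearly private component. They are fitted through that component and barely affect the shared coordinates, so they act only as test points. We choose their labels to agree with two ridge shrinkage factors. Exponential shrinkage cannot reproduce both factors at once.

## 7 Conclusions

Stability of the ridge map suffices for SGD to match ridge regression, and the worst-case loss grows linearly in $\Gamma$. Independent coordinates are one of several ways to obtain this stability.

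Three limitations remain. The noise variance is constant, although the proof allows a bounded variance ratio at the cost of that ratio. For misspecified problems, the constant-factor bounds exclude a small-probability event on the design. Finally, we use a fresh order in each epoch, and a single fixed order is not covered.

## Appendix A Proofs of the Comparison Theorems

Here $\rho=\lambda(K+\lambda)^{-1}\mathbf f$ and $w_\lambda=W\mathbf f=X^\top\rho/\lambda$. Thus $\rho=\mathbf f-Xw_\lambda$ and
$$\mathsf R(\lambda)=\mathbb E\,\mathcal E(w_\lambda)+\sigma^2V(\lambda).$$

**Lemma A.1.** $\mathbb E\|\rho\|^2/n\le\mathbb E\,\mathcal E(w_\lambda)$.

*Proof.* The vector $w_\lambda$ minimizes $\|\mathbf f-Xw\|^2+\lambda\|w\|^2$. Compare it with an independent copy $w_\lambda'$ and take expectations:
$$\mathbb E\|\rho\|^2+\lambda\mathbb E\|w_\lambda\|^2\le n\,\mathbb E\,\mathcal E(w_\lambda')+\lambda\mathbb E\|w_\lambda'\|^2 .$$
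The two penalties are equal, and they are at most $n\mathbb Ef^2<\infty$. ∎

Suppose $\hat w=W\Psi\mathbf y$, with $\Psi$ independent of the noise given $X$. The noise is centered and isotropic given $X$. Using the definition of $\Gamma$, we get
$$\mathbb E[\mathcal E(\hat w)\mid X]\le2\mathcal E(w_\lambda)+\frac{2\Gamma}{n}\mathbb E\big[\|(\Psi-I)\mathbf f\|^2\mid X\big]+\sigma^2\big\|\mathbb E[\Psi\Psi^\top\mid X]\big\|\,\|H^{1/2}W\|_F^2 . \tag{2}$$

### A.1 Proof of Theorem 4.1

Both methods have $\Psi=\psi(K)$. For GD and PCR respectively,
$$\psi(s)=\frac{s+\lambda}{s}\big(1-(1-\eta s)^t\big),\qquad\psi(s)=\frac{s+\lambda}{s}\mathbf 1\{s\ge\lambda\},$$
extended continuously at zero. For GD, $\eta t=1/\lambda$ gives
$$\frac{s}{s+\lambda}\le1-(1-\eta s)^t\le\min\{1,s/\lambda\}.$$
In both cases, $0\le\psi\le2$ and $|\psi(s)-1|\le2\lambda/(s+\lambda)$. Hence (1) holds with $C=4$ and $\Delta=\|\rho\|$. Apply (2) and Lemma A.1. ∎

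### A.2 Proof of Theorem 5.1

By (1) and (2), all four methods satisfy
$$\mathbb E[\mathcal E(\hat w)\mid X]\lesssim\mathbb E[\mathcal E(W\mathbf y)\mid X]+\Gamma\Delta^2/n. \tag{3}$$
Since $K\rho=\lambda(\mathbf f-\rho)$, we have $\gamma\|X^\top\rho\|^2\le\|\rho\|\|\mathbf f\|/T$. Lemma A.1, Cauchy–Schwarz and Definition 3.2 then give $\mathbb E\Delta^2/n\le2\mathsf R(\lambda)$ for every method. This proves (a).

For (b), take square roots in (3) and apply Cauchy–Schwarz, using
$$\mathbb E\Gamma\le nV(\lambda)\le n\mathsf R(\lambda)/\sigma^2 .$$

For (c), the bound $\gamma\lambda\le1$ and the optimality of $w_\lambda$ give
$$\Delta^2\le\|\rho\|^2+\lambda\|w_\lambda\|^2\le\lambda\|w^*\|^2 . \tag{4}$$
Insert (4) and the bound on $\mathbb E\Gamma$ into (3). ∎

## Appendix B Proof of Lemma 6.1

Fix $X$ and work in the span of the $x_i$. Each $P_t=I-\gamma x_{i_t}x_{i_t}^\top$ is a self-adjoint contraction.

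### B.1 Estimates for one epoch

**Lemma B.1.** *Let $z_0$ be independent of a uniformly random order $i_0,\dots,i_{n-1}$. Fix $u,v\in\mathbb R^n$ and $\theta_t,c_t\in[-1,1]$, and let*
$$z_{t+1}=z_t+\gamma o_tx_{i_t}+\frac\gamma nc_tX^\top u,\qquad o_t=\theta_tv_{i_t}-p_t,\qquad p_t=\langle x_{i_t},z_t\rangle .$$
*With sums over $0\le t<n$,*
$$\frac1n\sum_t\mathbb E\|Xz_t\|^2\le6\,\mathbb E\sum_to_t^2+4\|v\|^2, \tag{5}$$
$$\mathbb E\|z_n\|^2+\frac\gamma2\mathbb E\sum_to_t^2\le\mathbb E\|z_0\|^2+26\gamma(\|u\|^2+\|v\|^2). \tag{6}$$
*If $u=0$, then for every order,*
$$\|z_n\|^2+\gamma\sum_to_t^2\le\|z_0\|^2+2\gamma\|v\|^2 . \tag{7}$$

*Proof.* For $s\ge t$, exchangeability gives $\mathbb E\langle x_{i_s},z_t\rangle^2=\mathbb Ep_t^2$.

For $s<t$, let primes denote the run with positions $s$ and $t$ swapped. Then
$$z_t-z_t'=\gamma P_{t-1}\cdots P_{s+1}(o_sx_{i_s}-o_s'x_{i_t}),\qquad p_t'=\langle x_{i_s},z_t'\rangle .$$
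As $\gamma B\le1/2$, we get $|\langle x_{i_s},z_t\rangle|\le|p_t'|+(|o_s|+|o_s'|)/2$. The two runs have the same law, so
$$\mathbb E\langle x_{i_s},z_t\rangle^2\le2\mathbb Ep_t^2+2\mathbb Eo_s^2 .$$
Summing over $s,t$ and using $p_t^2\le2o_t^2+2v_{i_t}^2$ proves (5).

Next,
$$\|z_t+\gamma o_tx_{i_t}\|^2\le\|z_t\|^2+2\gamma o_t(\theta_tv_{i_t}-o_t)+\tfrac\gamma2o_t^2\le\|z_t\|^2-\gamma o_t^2+2\gamma v_{i_t}^2 ,$$
which proves (7).

The forcing $g_t=(\gamma/n)c_tX^\top u$ satisfies $\|g_t\|^2\le\gamma^2B\|u\|^2/n$. It adds to $\|z_{t+1}\|^2$ the terms
$$2\langle z_t,g_t\rangle+2\gamma o_t\langle x_{i_t},g_t\rangle+\|g_t\|^2\le\frac\gamma n\Big(\frac{\|Xz_t\|^2}{24}+24\|u\|^2\Big)+\Big(\frac{\gamma o_t^2}4+\frac{\gamma\|u\|^2}n\Big)+\frac{\gamma\|u\|^2}{2n}.$$
Summing over $t$ and using (5) proves (6). ∎

### B.2 The epoch operator

For $u=v=0$ and $z_0=z$, define random linear maps by
$$\Phi z=z_n,\qquad(Oz)_{i_t}=p_t,\qquad Jz=\frac1n\sum_tXz_t .$$
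Then $\Phi=I-\gamma X^\top O$. Write $\bar\Phi,\bar O,\bar J$ for their expectations.

Reversing the order transposes $\Phi$, so $\bar\Phi$ is a self-adjoint contraction. Put
$$D=I-\bar\Phi^2,\qquad\|\beta\|_*^2=\|\beta\|^2+\gamma\|X^\top\beta\|^2 .$$

**Lemma B.2.** *For all deterministic $z$ and $\beta$:*

*(a) $\gamma\,\mathbb E\|Oz\|^2\le\langle z,Dz\rangle$ and $\mathbb E\|Jz\|^2\le6\,\mathbb E\|Oz\|^2$.*

*(b) $X^\top\beta$ lies in the range of $D^{1/2}$, and $\|D^{-1/2}X^\top\beta\|^2\le25\|\beta\|_*^2/\gamma$.*

*(c) $\mathbb E\|Oz\|_*^2\le121\,\mathbb E\|Oz\|^2$.*

*Proof.* Part (a) follows from (7), (5) and Jensen's inequality.

For (b), write $d^2=\mathbb E\|Oz\|^2$, $h=X^\top\beta$, $F=I-\gamma S/n$ and $h_t=(1-t/n)F^th$. Since $0\preceq F\preceq I$, a geometric series gives
$$\frac\gamma n\sum_{t\ge0}\|XF^th\|^2\le\|h\|^2 . \tag{8}$$
We have $h_t-h_{t+1}=X^\top q_t$, where
$$q_t=\Big(1-\frac tn\Big)\frac\gamma nXF^th+\frac1n\Big(I-\frac{\gamma K}n\Big)^{t+1}\beta .$$
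By (8), $n\sum_t\|q_t\|^2\le2\|\beta\|_*^2$. As $h_n=0$, telescoping yields
$$\langle h,z\rangle=\sum_t\big(\langle q_t,Xz_t\rangle+\gamma p_t\langle x_{i_t},h_{t+1}\rangle\big).$$
Take expectations and apply Cauchy–Schwarz. By (5), the first sum contributes at most $\sqrt{12}\|\beta\|_*d$. Each $i_t$ is uniform and $h_{t+1}$ is deterministic, so by (8) the second contributes at most $\sqrt\gamma\|h\|d$. Hence
$$|\langle X^\top\beta,z\rangle|\le5\|\beta\|_*\,d . \tag{9}$$
By (a), $d\le\|D^{1/2}z\|/\sqrt\gamma$, and (b) follows by duality.

For (c), let $q^2=\mathbb E\|Oz\|_*^2=d^2+\mathbb E\|z-\Phi z\|^2/\gamma$. Because $\Phi$ is a contraction,
$$\|z-\Phi z\|^2\le2\langle z,z-\Phi z\rangle=2\gamma\langle X^\top Oz,z\rangle .$$
Taking expectations and applying (9) to $\beta=\bar Oz$ gives $q^2\le d^2+10qd$. Thus $q\le11d$. ∎

### B.3 The variance bound

For labels $v$, we have $w_t=X^\top\alpha_t$ with $\alpha_t=\gamma\sum_{s<t}o_se_{i_s}$. Let $Mv$ be the average of $\alpha_t$ over $\mathcal T$, and set $\Psi=(K+\lambda)M$. The output is then $X^\top Mv=W\Psi v$.

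Summing (7) over epochs gives $\sum_{t<N}o_t^2\le2T\|v\|^2$. Each index occurs $T$ times, so $\|\alpha_t\|^2\le\gamma^2T\sum_so_s^2$. Together with (5) and Jensen's inequality, this gives
$$\|\lambda M\|^2\le2,\qquad\mathbb E\|KMv\|^2\le32\|v\|^2 . \tag{10}$$

We also need the transpose of $KM$. Fix $u\in\mathbb R^n$ and define, backwards in time,
$$b_{N-1}=0,\qquad b_{s-1}=P_sb_s+\mathbf 1\{s\in\mathcal T\}\,X^\top u/|\mathcal T| .$$
Unrolling the SGD recursion shows that
$$(KM)^\top u=\gamma\sum_{s<N}\theta_s\langle x_{i_s},b_s\rangle e_{i_s}.$$
The reversed index sequence is again a random reshuffling. So Lemma B.1 applies to $b$ with zero labels and forcing vector $nu/(\gamma|\mathcal T|)$, whose norm is at most $2\lambda\|u\|$. Summing (6) over epochs,
$$\mathbb E\sum_s\langle x_{i_s},b_s\rangle^2\le208\,T\lambda^2\|u\|^2 .$$
Therefore
$$\mathbb E\|(KM)^\top u\|^2\le208\gamma^2T^2\lambda^2\|u\|^2=208\|u\|^2 .$$
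With (10), this proves the first bound in (1).

### B.4 The bias bound

Let $w_\lambda=X^\top\rho/\lambda$, so that $v=\rho+Xw_\lambda$. Run SGD on the labels $Xw_\lambda$, with iterates $w_t=X^\top\alpha_t$. Put
$$\beta_t=\alpha_t-\theta_t\rho/\lambda,\qquad z_t=X^\top\beta_t=w_t-\theta_tw_\lambda .$$
Let $\beta_{\rm av}$ and $z_{\rm av}$ be their averages over $\mathcal T$, where $\theta_t=1$. By linearity,
$$(\Psi-I)v=\Psi\rho+Xz_{\rm av}+\lambda\beta_{\rm av} .$$
By (10), $\mathbb E\|\Psi\rho\|^2\lesssim\|\rho\|^2$. It remains to prove
$$\mathbb E\|Xz_{\rm av}\|^2+\lambda^2\mathbb E\|\beta_{\rm av}\|^2\lesssim\Delta^2 . \tag{11}$$

**Total energy.** We have $z_{t+1}=P_tz_t-(\theta_{t+1}-\theta_t)w_\lambda$. This is the recursion of Lemma B.1 with zero labels.

- For plain SGD there is no forcing, and $\|z_0\|^2=\gamma^2T^2\|X^\top\rho\|^2$.
- For ramped SGD, $z_0=0$. The forcing acts only in the first epoch, with vector $(nT/m)\rho$ of norm at most $8T\|\rho\|$.

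In both cases, (6) gives
$$\mathbb E\|z_n\|^2+\gamma\,\mathbb E\sum_{t<N}o_t^2\lesssim\gamma T^2\Delta^2 . \tag{12}$$
If $T=1$, then (11) follows from (5), (12) and the bound $\|\beta_t\|\le\|\rho\|/\lambda+\gamma(\sum_so_s^2)^{1/2}$.

**Cancellation across epochs.** Now let $T$ be even. Number the epochs $0,\dots,T-1$, and let $\zeta_k=z_{kn}$. For $k\ge1$ we have $\zeta_{k+1}=\Phi_k\zeta_k$, where the $(\Phi_k,O_k,J_k)$ are independent copies of $(\Phi,O,J)$.

Using Lemma B.2(b), define
$$a_0=D^{-1/2}\zeta_1,\qquad a_j=D^{-1/2}(\Phi_j-\bar\Phi)\zeta_j=-\gamma D^{-1/2}X^\top(O_j-\bar O)\zeta_j\quad(j\ge1).$$
For $j\ge1$, the $a_j$ are martingale differences. Also
$$\zeta_k=\sum_{0\le j<k}\bar\Phi^{k-1-j}D^{1/2}a_j .$$
By (12) and $1/\lambda=\gamma T$, we have $\mathbb E\|\beta_n\|_*^2\lesssim\gamma^2T^2\Delta^2$. Lemma B.2(b,c) and (12) now give
$$\sum_{0\le j<T}\mathbb E\|a_j\|^2\lesssim\frac1\gamma\mathbb E\|\beta_n\|_*^2+\gamma\sum_{1\le j<T}\mathbb E\|O_j\zeta_j\|^2\lesssim\gamma T^2\Delta^2 .$$
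For $0\le p\le q$, the operator
$$D\sum_{p\le l<q}\bar\Phi^l=(I+\bar\Phi)(\bar\Phi^p-\bar\Phi^q)$$
has norm at most $4$. By martingale orthogonality, every interval $\mathcal I\subseteq\{1,\dots,T-1\}$ therefore satisfies
$$\mathbb E\Big\|D^{1/2}\sum_{k\in\mathcal I}\zeta_k\Big\|^2\lesssim\gamma T^2\Delta^2 . \tag{13}$$

Let $L$ be either $O$ or $J$, and split $L_k=\bar L+(L_k-\bar L)$. Martingale orthogonality, Lemma B.2(a), (12) and (13) yield
$$\mathbb E\Big\|\sum_{k\in\mathcal I}L_k\zeta_k\Big\|^2\lesssim\frac1\gamma\mathbb E\Big\|D^{1/2}\sum_{k\in\mathcal I}\zeta_k\Big\|^2+\sum_{k\in\mathcal I}\mathbb E\|O_k\zeta_k\|^2\lesssim T^2\Delta^2 . \tag{14}$$
Since $Xz_{\rm av}=(2/T)\sum_{k=T/2}^{T-1}J_k\zeta_k$, this bounds the first term of (11).

For $t$ in epoch $k\ge1$, the vector $\beta_t$ is within $\gamma\|O_k\zeta_k\|$ of $\beta_n-\gamma\sum_{1\le j<k}O_j\zeta_j$. By (12) and (14),
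$$\mathbb E\|\beta_t\|^2\lesssim\gamma^2T^2\Delta^2=\Delta^2/\lambda^2 .$$
Jensen's inequality then bounds the second term of (11). ∎

## Appendix C Bounds on $\Gamma$

We use three published results.

**Fact C.1** ([20]; in this form, [21, Proposition 5.1]). Let $E\subset\mathbb R^d$ and $s,t>0$. Let $h=n^{-1/2}\sum_i\epsilon_ix_i$, with independent random signs $\epsilon_i$. With probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in E}\|Xu\|\ge s\sqrt n\inf_{u\in E}\mathbb P(|\langle x,u\rangle|\ge2s)-2\,\mathbb E\sup_{u\in E}\langle h,u\rangle-st .$$

**Fact C.2** ([22, Theorem 7.7.1]). Let $Z_i$ be independent centered symmetric matrices with $\lambda_{\max}(Z_i)\le\ell$ and $\sum_i\mathbb EZ_i^2\preceq U$. For $t\ge\|U\|^{1/2}+\ell/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+\ell t/3}\Big).$$

**Fact C.3** ([8, 9]; see also [1, Appendix C]). In case 2 of Corollary 5.3, there are $b,c\ge1$, depending only on the sub-Gaussian constant, with the following property. Let $n\ge c$ and
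$$k^*=\min\Big\{k:\lambda+\sum_{i>k}\lambda_i\ge bn\lambda_{k+1}\Big\}.$$
Then $V(\lambda)\ge\min\{k^*/n,1\}/c$. Also, $\lambda+\lambda_{\min}(K)\ge c^{-1}\sum_{i>k^*}\lambda_i$ with probability at least $1-2e^{-n/c}$.

### C.1 Proof of Theorem 5.2

Let $\Omega=\{nH\preceq AS+\nu I\}$. For every $v$,
$$\|XWv\|\le\|v\|,\qquad\|Wv\|^2\le\frac{\|v\|^2}{\lambda+\lambda_{\min}(K)} .$$
This gives the bound on $\Gamma$ on $\Omega$, and Theorem 5.1(a) gives the first risk bound.

On every design, $\Gamma\le n\lambda_1/(4\lambda)$. In the well-specified case, (4) then gives $\Gamma\Delta^2/n\le\lambda_1\|w^*\|^2/4$. By (3),
$$\mathbb E\,\mathcal E(\hat w)\lesssim(A+\nu/\lambda)\mathsf R(\lambda)+\delta\lambda_1\|w^*\|^2 .$$
Combine this with Theorem 5.1(c), using $\min\{\nu/\lambda,\lambda\|w^*\|^2/\sigma^2\}\le\sqrt\nu\|w^*\|/\sigma$.

It remains to show that $\mathbb P(\Omega)\ge1-\delta$. Both hypotheses are preserved by projecting onto the top $d$ eigenvectors of $H$, and the corresponding events decrease to $\Omega$. So we may assume finite dimension.

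**Small ball.** Let $k=\lfloor a^4n/1024\rfloor$ and $E=\{u:\|u\|_H=1,\ \nu\|u\|^2\le n\}$. Split $h$ into its first $k$ eigencoordinates and the rest. Since $\mathbb Ehh^\top=H$,
$$\mathbb E\sup_{u\in E}\langle h,u\rangle\le\sqrt k+\Big(\frac n\nu\sum_{i>k}\lambda_i\Big)^{1/2}\le\frac{a^2\sqrt n}{16}.$$
The second term is absent if $\nu=0$. Apply Fact C.1 with $s=a/2$ and $t=a\sqrt n/4$. With probability at least $1-\delta$, we get $\|Xu\|^2\ge n/A$ for all $u\in E$. Every other $u$ with $\|u\|_H=1$ has $\nu\|u\|^2>n$. Hence $\Omega$ holds.

**Leverage.** Put $\ell=1/(10\log(8n/\delta))$, $Q=nH(nH+\nu)^{-1}$ and $\tilde x_i=(nH+\nu)^{-1/2}x_i$. If $\|Q\|\le1/2$, then $nH\preceq\nu I$ and we are done.

Otherwise apply Fact C.2 with $Z_i=Q/n-\tilde x_i\tilde x_i^\top$, $U=\ell Q$ and $t=1/2$. As $\operatorname{tr}Q\le n$, the failure probability is at most $8n\exp(-3/(28\ell))\le\delta$. Off the failure event, $nH-S\preceq(nH+\nu)/2$, which is $\Omega$. ∎

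### C.2 Proof of Corollary 5.3

**Case 1.** Put $\nu'=\nu/A$. If $\lambda\ge\nu'$, then $\Gamma\le2A$ on $\Omega$, and Theorem 5.1(a) applies. We show that $\lambda<\nu'$ is not generalizable.

Let $k_1=\min\{k,\lfloor n/(128A\beta)\rfloor\}$, with $k$ as above. Then
$$\nu'\le64\beta k_1\lambda_{k_1}\le n\lambda_{k_1}/(2A).$$
Let $u_j$ be the $j$-th eigenvector of $H$, where $j\le k_1$. On $\Omega$ we have $u_j^\top(S+\nu')^{-1}u_j\le A/(n\lambda_j)$. Hence
$$u_j^\top S(S+\lambda)^{-1}u_j\ge u_j^\top S(S+\nu')^{-1}u_j\ge1/2 .$$
Apply Cauchy–Schwarz, first to the vectors and then to the expectation:
$$\mathbb P(\Omega)^2/4\le\mathbb E[u_j^\top Su_j]\;\mathbb E[u_j^\top S(S+\lambda)^{-2}u_j].$$
The first factor equals $n\lambda_j$. Summing over $j\le k_1$ gives $V(\lambda)\ge k_1\mathbb P(\Omega)^2/(4n)$. For large $n$, this exceeds a constant $c_0(a,\beta)>0$.

**Case 2.** The small-ball condition holds by the Paley–Zygmund inequality. If $c_0$ is small, Fact C.3 forces $k^*\le k$. Its second part then bounds $\nu/(\lambda+\lambda_{\min}(K))$ by a constant, with probability at least $1-2e^{-n/c}$. Apply Theorems 5.2 and 5.1(a). ∎

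## Appendix D Proof of Theorem 5.4

**The instance.** Let $C_0$ be a large absolute constant. Set
$$P^2=C_0n,\quad\lambda=\frac n{4G},\quad\omega^2=\frac{\sigma^2G^2}n,\quad a_1^2=\frac1G,\quad a_2^2=\frac{19}G .$$
Work in $\mathbb R^4\oplus\mathbb R^{d}$, with $d\ge nP^2$ sufficiently large. Draw independently a uniform index $j\in\{1,2\}$, a sign $\epsilon$, and $z$ uniform on $\{\pm d^{-1/2}\}^d$. With probability $1/2$ each, let
$$x=\epsilon a_je_j\quad\text{(a short example)},\qquad x=\epsilon(e_j+e_{j+2})+Pz\quad\text{(a long example)}.$$
Let $w^*=w^\circ+v$, where
$$w^\circ=\omega(1,19,0,0),\qquad v=\omega(1,1,-1,-1).$$

In each of the four mixture components, $\langle x,u\rangle$ is a Rademacher sum of variance at most $4\|u\|_H^2$. This gives sub-Gaussianity. Moreover,
$$H=H_0\oplus\frac{P^2}{2d}I,\qquad\operatorname{tr}H_0\lesssim1 .$$
The claims about $\|w^*\|_H$, $\operatorname{tr}(H)/\lambda$ and $\lambda\|w^*\|^2/\sigma^2$ follow. So does $\Gamma\le n\|H\|/(4\lambda)\lesssim G$.

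**Ridge regression.** Let $n_j$ count the short examples with index $j$, and put $s_j=a_j^2n_j$. Long examples are orthogonal to $v$, so $Sv=\omega(s_1,s_2,0,0)$. This vector has mean $\lambda w^\circ$ and total variance $O(n\omega^2/G^2)$. Since
$$W\mathbf f-w^\circ=(S+\lambda)^{-1}(Sv-\lambda w^\circ),$$
the expected bias is at most a constant times $\|v\|_H^2+\omega^2/n$. As $\|v\|_H^2=5\omega^2/G$, this is $O(\sigma^2G/n)$.

The operator $S(S+\lambda)^{-2}$ has norm at most $1/(4\lambda)$ and rank at most $n$. Hence
$$V(\lambda)\le\frac{\operatorname{tr}H_0+nP^2/(2d)}{4\lambda}\lesssim\frac Gn .$$
Together these give $\mathsf R(\lambda)\lesssim\sigma^2G/n$.

**A reduction for the other methods.** With probability at least $0.9$, we have $n_1,n_2\in[0.24n,0.26n]$, and the Gram matrix of the sampled vectors $z$ is at least $I/4$. Fix such an $X$. Both $B$ and $\|K\|$ are then at least $P^2$.

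Given the permutations, all four methods are linear in the labels. By Jensen's inequality, it suffices to show that every noiseless output $w$ has $\mathcal E(w)\gtrsim\omega^2$. Below, $w[j]$ is the $j$-th coordinate and $\varepsilon=C_0^{-1/2}$.

Every noiseless iterate has the form $X^\top\alpha$, and its $\mathbb R^d$ component has norm at most $\|w^*\|\le21\omega$. For SGD this follows from $\|w_t-\theta_tw^*\|\le\|w^*\|$. For GD and PCR it follows from $\|w-w^*\|\le\|w^*\|$.

The coefficients of the long examples therefore have norm at most $42\omega/P$. So these examples contribute at most $42\varepsilon\omega$ to each of the first four coordinates. Also
$$\mathcal E(w)\ge\frac14\sum_{j=1}^2\big(w[j]+w[j+2]-w^\circ[j]\big)^2 .$$
Put $r_j=1-w[j]/w^*[j]$. It now suffices to show that $(r_1,r_2)$ stays at distance $0.04-O(\varepsilon)$ from $(1/2,1/20)$.

**SGD and GD.** Write $w_t[j]=\phi_t+\chi_t$, the contributions of the short and long examples. Thus $|\chi_t|\le42\varepsilon\omega$. In SGD, $\phi$ changes only at a short example of index $j$, by
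$$\phi\leftarrow(1-\gamma a_j^2)\phi+\gamma a_j^2\big(\theta_tw^*[j]-\chi_t\big).$$
This is a convex combination, so the terms $\chi_t$ change $\phi$ by $O(\varepsilon\omega)$ in total.

Since $\gamma a_j^2n\le19\varepsilon^2$, the ramp and any incomplete epoch change $\phi$ by $O(\varepsilon^2\omega)$. Using $|(1-x)^k-e^{-kx}|\le x$ for $x\in[0,1]$, we obtain
$$r_j=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}e^{-\gamma s_jt/n}+O(\varepsilon).$$
For GD, the same argument gives $r_j=e^{-\eta s_jt}+O(\varepsilon)$.

Put $\tau=\gamma Ts_1$ for SGD and $\tau=\eta ts_1$ for GD. We have $s_2/s_1\ge17.5$, and $t/N\ge0.49$ on $\mathcal T$. So in both cases,
$$r_1\ge e^{-\tau}-O(\varepsilon),\qquad r_2\le e^{-8\tau}+O(\varepsilon).$$
If $\tau\le0.6$, then $r_1\ge0.54-O(\varepsilon)$. If $\tau>0.6$, then $r_2\le0.01+O(\varepsilon)$. Either way we have the required distance.

**PCR.** For $j=1,2$, the Gram bound provides $t_j\in\mathbb R^d$ with $\|t_j\|\le2\varepsilon$ such that $e_j-t_j$ is orthogonal to all long examples. Then $S(e_j-t_j)=s_je_j$, so $S$ has an eigenvalue $(1+O(\varepsilon))s_j$.

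If there are $n'$ long examples, then $S$ has rank at most $n'+2$. It also has $n'$ eigenvalues that are at least $P^2/4$, which far exceeds $s_2$. The eigenvalue near $s_1$ is therefore simple, and it is separated from all others by at least $s_1/2$. Its eigenvector is within $O(\varepsilon)$ of $e_1$.

The noiseless PCR output is a spectral projection of $w^*$. Hence $r_1$ is within $O(\varepsilon)$ of $0$ or $1$.

Taking $C_0$ large enough gives $\mathcal E(w)\gtrsim\omega^2=\sigma^2G^2/n$ for all four methods. ∎
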